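# Online Convex Programming in Unknown Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cost function can be convex in one system of coordinates and nonconvex in the system that a learner controls. Online gradient descent is known to succeed in this situation if the change of coordinates satisfies an integrability condition, and it can have linear regret otherwise. We show that another algorithm needs no such condition. Suppose that Lipschitz convex costs, fixed in advance, are composed with an unknown smooth bi-Lipschitz map between bounded convex sets. Our randomized algorithm sees one gradient per round, runs in polynomial time given projections, and has expected regret $O(T^{1-1/(66\Lambda)})$ in any dimension. Here $\Lambda\ge 1$ measures how much the map bends straight lines. The bound extends to Lipschitz, weakly convex costs that are convex only along an unknown family of paths to the comparator. For this wider class, in high dimension and on feasible sets of large diameter, every algorithm using local queries has regret $\Omega(T^{1-6/\Lambda})$ when $\Lambda\ge6$. The optimal dimension-free exponent for the class is therefore $1-\Theta(1/\Lambda)$.

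**Keywords:** online algorithms, hidden convexity, nonconvex learning

## 1 Introduction

Picture the operator of a chemical plant who sets a bank of valves every morning. Her cost for the day is a convex function of the quantities produced, and it changes with the market. The quantities depend on the valves in a smooth, invertible way, but she has no model of this dependence. She can only measure how each valve affects the day's cost at the setting she chose. Can she do nearly as well as the best fixed setting?

If she could choose the quantities directly, she would face an online convex programming problem, and Zinkevich's Greedy Projection would give her regret $O(\sqrt T)$ [24]. A gradient step on the valves is, to first order, a gradient step on the quantities in a noneuclidean geometry [2]. Zinkevich closed his paper by asking what happens in such geometries. It is now known that gradient descent keeps its guarantee when the metric is a Hessian, and that it can have linear regret when the metric is not [13, 6]. Being a Hessian is an exact differential identity, which the operator has no reason to expect of her plant.

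In this paper we give an algorithm, Layered Projection, that needs no such identity. There are three results.

1. For Lipschitz convex costs seen through any smooth bi-Lipschitz change of coordinates, the expected average regret vanishes at a polynomial rate. The rate does not depend on the dimension, and the algorithm is never told the coordinates. We assume that the costs are fixed in advance (Section 2.1).
2. The proof uses only Lipschitz continuity, weak convexity, and a family of paths with a bending parameter $\Lambda$. Under these assumptions, with no bound on the diameter of the feasible set, the best dimension-free regret exponent of a local algorithm is $1-\Theta(1/\Lambda)$ (Section 3).
3. For true changes of coordinates on a ball, no local algorithm has a dimension-free bound $T^{1-\delta}$ with a universal $\delta>0$ and a coefficient polynomial in the geometric parameters (Section 3).

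The main idea is to run a proximal point method on whole trajectories while the trajectories are still being revealed. Each layer of the algorithm performs one proximal step. Ordinary gradient descent does not give the inequality that such a step needs, but a version with a half derivative in time does. Earlier work is discussed in Section 4.

## 2 Unknown Coordinates

Let $F\subseteq\mathbb R^n$ be closed and convex, let $P$ be the Euclidean projection onto $F$, and let $x_0\in F$ be a starting point. Costs $c^1,\dots,c^T:F\to\mathbb R$ are fixed before play. In round $t$ an algorithm selects $x^t\in F$ and then receives feedback about $c^t$.

**Definition 1** *The **regret** against $x^*\in F$ is*
$$R(T,x^*)=\sum_{t=1}^T\big(c^t(x^t)-c^t(x^*)\big).$$

**Definition 2** *A **$(\kappa,L)$-change of coordinates** is a $C^1$ map $q$, with Jacobian $J$, such that $q(F)$ is convex and, for all $x,y\in F$ and $v\in\mathbb R^n$,*
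$$\|q(x)-q(y)\|\ge\frac{\|x-y\|}{\kappa},\qquad \frac{\|v\|}{\kappa}\le\|J(x)v\|\le\kappa\|v\|,\qquad \|J(x)-J(y)\|\le L\|x-y\|.$$

Straight lines in the hidden coordinates become curved paths in $F$. The next definition keeps only what we need about these paths.

**Definition 3** *Let $\Lambda\ge1$. A **$\Lambda$-guide** to $x^*\in F$ is a family of maps $\Phi_\sigma:F\to F$, for $0\le\sigma\le1/\Lambda$, such that:*

- *$\Phi_\sigma(x^*)=x^*$;*
- *the map $x\mapsto\Phi_\sigma(x)-x$ is $\Lambda\sigma$-Lipschitz;*
- *$c^t(\Phi_\sigma(x))\le(1-\sigma)c^t(x)+\sigma c^t(x^*)$ for all $t$ and all $x\in F$.*

For convex costs, $\Phi_\sigma(x)=(1-\sigma)x+\sigma x^*$ is a 1-guide. We make three assumptions.

1. Each $c^t$ is $G$-Lipschitz.
2. Each $c^t$ is **weakly convex**: a query at $x$ returns a vector $g$, called the gradient, with $\|g\|\le G$ and
$$c^t(y)\ge c^t(x)+g\cdot(y-x)-\tfrac\beta2\|y-x\|^2\quad\text{for all }y\in F.$$
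3. There is a $\Lambda$-guide to $x^*$, and $\|x^*-x_0\|\le D$.

The algorithm knows $G,\beta,D,T$. It knows neither the guide nor $\Lambda$. The costs need not be differentiable.

**Lemma 1** *Let $F$ have diameter $D$ and let $q$ be a $(\kappa,L)$-change of coordinates. Let $c^t=h^t\circ q$, where $h^t$ is convex and has a subgradient of norm at most $H$ at every point of $q(F)$. Then the assumptions hold for every $x^*\in F$ with*
$$G=\kappa H,\qquad\beta=LH,\qquad\Lambda=1+\kappa^3LD.$$

We prove this in Appendix A.

To describe the algorithm, define weights $w_j$ by
$$1-\sqrt{1-s}=\sum_{j\ge1}w_js^j=\frac s2+\frac{s^2}8+\frac{s^3}{16}+\cdots .$$
They are positive and sum to one. Set
$$m=\lceil T^{1/6}\rceil,\qquad\lambda=8\beta+\frac GD,\qquad\eta=\frac1{\lambda(1+\sqrt T)}.$$

**Algorithm 1 (Layered Projection)** *In round $t$:*

1. *Set $x_0^t=x_0$. For $k=1,\dots,m$ in order, set*
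$$y_k^t=x_{k-1}^t+\frac{\sqrt T}{1+\sqrt T}\sum_{j=1}^{t-1}w_j\,d_k^{t-j},\qquad x_k^t=P(y_k^t).$$
2. *Draw $i$ uniformly from $\{1,\dots,m\}$. Play $x_i^t$ and receive the gradient $g$ there. Set $\hat g_i^t=mg$, and $\hat g_k^t=0$ for $k\ne i$.*
3. *For each $k$, store*
$$d_k^t=P(y_k^t-\eta\hat g_k^t)-x_{k-1}^t.$$

Layer $k$ learns a correction to layer $k-1$. It takes its gradient step from an average of all its past corrections, and the weights in this average decay slowly. A round costs $2m$ projections and $O(mnT)$ arithmetic operations.

### 2.1 The Regret of Layered Projection

**Theorem 1** *Under Assumptions 1–3, Layered Projection satisfies*
$$\mathbf E[R(T,x^*)]\le10\,GD\left(1+\frac{8\beta D}G\right)^{\frac1{8\Lambda+3}}T^{\,1-\frac1{48\Lambda+18}}.$$
*The same bound holds for a deterministic variant that uses $m$ gradients per round. This variant plays $x_m^t$ and takes $\hat g_k^t$ to be the gradient of $c^t$ at $x_k^t$ for every $k$.*

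In the setting of Lemma 1 we have $1+8\beta D/G\le8\Lambda$, which gives the following.

**Corollary 1** *Under the hypotheses of Lemma 1, with $\Lambda=1+\kappa^3LD$,*
$$\mathbf E\sum_{t=1}^Tc^t(x^t)-\min_{x\in F}\sum_{t=1}^Tc^t(x)\le20\,\kappa HD\;T^{\,1-1/(66\Lambda)}.$$

The proof follows two quantities from layer to layer. One is the regret. The other is the roughness of the trajectory, which makes the guide harder to follow. We show that a layer can add roughness only by removing regret.

### 2.2 A Norm on Trajectories

A trajectory is a sequence $a=(a^1,\dots,a^T)$ in $\mathbb R^n$. We extend it by zero to all integer times. Define
$$\langle a,b\rangle=\frac1T\sum_{t=1}^Ta^t\cdot b^t,\qquad(\partial a)^t=a^t-\sum_{j\ge1}w_ja^{t-j},$$
$$B(a,b)=\langle a+\sqrt T\,\partial a,\,b\rangle,\qquad N(a)^2=B(a,a).$$
The operator $\partial$ is the square root of the backward difference. Expanding squares and using $\sum_jw_j=1$ gives
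$$N(a)^2=\langle a,a\rangle+\frac1{2\sqrt T}\sum_{j\ge1}w_j\sum_{t\in\mathbb Z}\|a^t-a^{t-j}\|^2.\tag1$$
In particular, $N$ is a norm.

**Lemma 2** *For all trajectories $a,b$:*

1. *$\langle a,a\rangle\le N(a)^2\le2(1+\sqrt T)\langle a,a\rangle$.*
2. *If $f$ is $\ell$-Lipschitz, $f(0)=0$ and $b^t=f(a^t)$, then $N(b)\le\ell N(a)$.*
3. *If $a^1=\dots=a^T=u$, then $N(a)\le2\|u\|$.*
4. *$B(a,b)\le\sqrt2\,N(a)N(b)$.*

**Proof:** The first two parts follow from (1).

For the third, the inner sum in (1) equals $2\min(j,T)\|u\|^2$. The tail $\sum_{j>i}w_j$ is the coefficient of $s^i$ in $(1-s)^{-1/2}$, which is $\binom{2i}i4^{-i}\le(i+1)^{-1/2}$. Summing over $0\le i<T$ gives $\sum_jw_j\min(j,T)\le2\sqrt T$. Hence $N(a)^2\le3\|u\|^2$.

For the fourth, the operator $I+\sqrt T\partial$ has Fourier multiplier
$$p(\omega)=1+\sqrt T\sqrt{1-e^{-i\omega}}.$$
Since $1-e^{-i\omega}$ has nonnegative real part, its principal square root has argument in $[-\pi/4,\pi/4]$. Thus $|p|\le\sqrt2\operatorname{Re}p$. Write $\tilde a,\tilde b$ for the Fourier transforms. Parseval's identity gives
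$$B(a,b)\le\frac1{2\pi T}\int_{-\pi}^\pi|p|\,\|\tilde a\|\,\|\tilde b\|\,d\omega,\qquad N(a)^2=\frac1{2\pi T}\int_{-\pi}^\pi(\operatorname{Re}p)\,\|\tilde a\|^2\,d\omega.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

The fourth part is the reason for the half derivative. Ordinary gradient descent corresponds to the multiplier $1-e^{-i\omega}$. Near zero, its modulus has order $|\omega|$ and its real part has order $\omega^2$, so their ratio is unbounded.

### 2.3 The Effect of One Layer

Write $x_k$ for the trajectory of layer $k$. For a random trajectory $a$, let $\bar N(a)=(\mathbf E\,N(a)^2)^{1/2}$. Define
$$\Delta_k=\frac1T\,\mathbf E\sum_{t=1}^T\big(c^t(x_k^t)-c^t(x^*)\big),\qquad\delta_k=\bar N(x_k-x_{k-1}).$$
By $x_k-x^*$ we mean the trajectory with entries $x_k^t-x^*$ for $1\le t\le T$.

**Lemma 3** *For $1\le k\le m$ and $0\le\sigma\le1/\Lambda$,*
$$\Delta_k+\frac\lambda8\delta_k^2\le(1-\sigma)\Delta_{k-1}+\frac98\lambda\Lambda^2\sigma^2\,\bar N(x_{k-1}-x^*)^2+2\eta mG^2.$$

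**Proof:** Abbreviate $d=d_k$, $\hat g=\hat g_k$ and $e=x_k-x_{k-1}$. Let
$$z^t=\Phi_\sigma(x_{k-1}^t)-x_{k-1}^t$$
be the correction that the guide would make. The point $x_{k-1}^t+z^t$ lies in $F$, and $x_{k-1}^t+d^t$ is the projection of $y_k^t-\eta\hat g^t$. Therefore
$$\big(y_k^t-\eta\hat g^t-x_{k-1}^t-d^t\big)\cdot(z^t-d^t)\le0.$$
The definitions of $y_k^t$ and $\eta$ give
$$x_{k-1}^t+d^t-y_k^t=\eta\lambda\,(d+\sqrt T\partial d)^t.$$
Averaging over $t$ and applying Lemma 2(4), we get
$$\langle\hat g,d-z\rangle\le\lambda B(d,z)-\lambda N(d)^2\le\lambda N(z)^2-\frac\lambda2N(d)^2.\tag2$$

Next we replace $d$ by $e$. Projection is nonexpansive, so $\|e^t-d^t\|\le\eta\|\hat g^t\|$. With Lemma 2(1), this gives
$$\langle\hat g,e-d\rangle\le\eta\langle\hat g,\hat g\rangle,\qquad N(e-d)^2\le\frac{2\eta}\lambda\langle\hat g,\hat g\rangle.$$
Since $N(d)^2\ge\frac12N(e)^2-N(e-d)^2$, inequality (2) yields
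$$\langle\hat g,e-z\rangle\le\lambda N(z)^2-\frac\lambda4N(e)^2+2\eta\langle\hat g,\hat g\rangle.\tag3$$

Let $g^t$ be the gradient of $c^t$ at $x_k^t$. By Assumption 2 and $\beta\le\lambda/8$,
$$\frac1T\sum_t\big(c^t(x_k^t)-c^t(x_{k-1}^t+z^t)\big)\le\langle g,e-z\rangle+\frac\lambda8\big(N(e)^2+N(z)^2\big).\tag4$$
The vectors $e^t,z^t,g^t$ are determined before the draw in round $t$. Hence $\mathbf E\langle g,e-z\rangle=\mathbf E\langle\hat g,e-z\rangle$ and $\mathbf E\langle\hat g,\hat g\rangle\le mG^2$. Both facts also hold for the deterministic variant.

By Definition 3, the expectation of the left side of (4) is at least $\Delta_k-(1-\sigma)\Delta_{k-1}$. Also, $z^t$ is a $\Lambda\sigma$-Lipschitz function of $x_{k-1}^t-x^*$ that vanishes at zero. So Lemma 2(2) gives $N(z)\le\Lambda\sigma N(x_{k-1}-x^*)$. Taking expectations in (3) and (4) proves the lemma. ∎

### 2.4 Combining the Layers

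**Proof (of Theorem 1):** Rescale distances and costs so that $G=D=1$. The algorithm commutes with this rescaling, and $\lambda$ becomes the original value of $1+8\beta D/G$. In particular $\lambda\ge1$ and $\Delta_0\le1$. Define
$$r_k=2+\delta_1+\dots+\delta_k,\qquad\epsilon_0=2\eta m,\qquad\epsilon=\left(\frac{64\lambda\Lambda^2}m\right)^{\frac1{8\Lambda+3}}.$$
By Lemma 2(3), $\bar N(x_k-x^*)\le r_k$. We will show that $\Delta_m$ and $\frac1m\sum_{k=1}^m\Delta_k$ are both at most $5\epsilon$.

Lemma 3 with $\sigma=0$ gives
$$\Delta_k\le\Delta_{k-1}+\epsilon_0.\tag5$$
Since $\sqrt T\ge(m-1)^3$, we have $m\epsilon_0\le2m^2/(1+(m-1)^3)\le4$. So every $\Delta_k$ is at most 5, which settles the case $\epsilon\ge1$.

Now suppose $\epsilon<1$. Then $m>64$ and $\epsilon_0\le4/m^2$. It follows that $\epsilon_0\le1/(2m)$ and $m\epsilon_0\le\epsilon$.

We claim that if $\Delta_0,\dots,\Delta_{k-1}$ all exceed $\epsilon$, then
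$$\Delta_k\le(2/r_k)^{1/(4\Lambda)}\qquad\text{and}\qquad\Delta_k\le1-\frac k{\epsilon m}.\tag6$$
This holds for $k=0$. For the induction step, write $\Delta=\Delta_{k-1}\in(\epsilon,1]$ and $r=r_{k-1}$. The first bound in (6) gives $r\le2\epsilon^{-4\Lambda}$. Hence
$$u:=\frac{\Delta^2}{\lambda\Lambda^2r^2}\ge\frac{\epsilon^{8\Lambda+2}}{4\lambda\Lambda^2}=\frac{16}{\epsilon m}.$$
Apply Lemma 3 with $\sigma=\Delta/(2\lambda\Lambda^2r^2)\le1/\Lambda$:
$$\Delta_k\le\Delta-\frac\lambda8\delta_k^2-\frac7{32}u+\epsilon_0.$$
We split the term in $u$ into two parts:
$$\frac\lambda8\delta_k^2+\frac u8\ge\frac{\delta_k\Delta}{4\Lambda r},\qquad\frac3{32}u-\epsilon_0\ge\frac1{\epsilon m}.$$
Therefore
$$\Delta_k\le\Delta\left(1-\frac{\delta_k}{4\Lambda r}\right)-\frac1{\epsilon m}\le\Delta\left(\frac r{r_k}\right)^{1/(4\Lambda)}-\frac1{\epsilon m}.$$
The last step uses $1-\alpha s\le(1+s)^{-\alpha}$ for $\alpha,s\ge0$. This proves (6).

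By (6), fewer than $\epsilon m$ of the layers $1,\dots,m$ precede the first $k$ with $\Delta_k\le\epsilon$. Each of them has $\Delta_k\le1$. By (5), all the remaining layers have $\Delta_k\le2\epsilon$. So $\Delta_m\le2\epsilon$, and the average over the layers is at most $3\epsilon$.

The expected regret is $T$ times this average, and the regret of the deterministic variant is $T\Delta_m$. The stated bound follows from $(64\Lambda^2)^{1/(8\Lambda+3)}\le2$ and $m\ge T^{1/6}$. ∎

## 3 Limits on Local Algorithms

The exponent in Theorem 1 approaches one as the geometry becomes more bent. We now show that this cannot be blamed on the algorithm. Our lower bounds allow much more feedback than one gradient per round.

**Definition 4** *A **$Q$-local algorithm** may, after playing in round $t$, make $Q$ adaptive queries to any of $c^1,\dots,c^t$ at points of $F$. The answer to a query at $x$ may be any information that is the same for two costs agreeing near $x$. The algorithm may be randomized, and its computation is unrestricted.*

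Values and derivatives of all orders are examples of such answers.

**Theorem 2** *Let $\Lambda\ge6$ and $T,Q\ge1$. There are a compact convex set $F$ of dimension $T+O(\log(2TQ))$ and a distribution over instances $(c^1,\dots,c^T,x^*)$ with the following properties. Every instance satisfies Assumptions 1–3 with $G=\beta=2$ and $D=1$. Every $Q$-local algorithm has*
$$\mathbf E[R(T,x^*)]\ge\tfrac18\,T^{\,1-6/\Lambda}.$$

Thus, under Assumptions 1–3, the best dimension-free exponent lies between $1-6/\Lambda$ and $1-1/(66\Lambda)$. The set in Theorem 2 has diameter of order $\sqrt T$, although the comparator is at distance one from the start. For convex costs a large diameter is harmless, because Greedy Projection with a fixed learning rate has regret at most $GD\sqrt T$ against such a comparator.

The costs in Theorem 2 have a guide, but we do not claim that they come from a change of coordinates. The next theorem is set exactly in the model of Corollary 1.

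**Theorem 3** *There is a constant $C$ with the following property. Let $K\ge2$, $T=2^K-1$ and $Q\ge1$. There are:*

- *a Euclidean ball $F$ of diameter $D\le K^C$, with dimension polynomial in $T$ and $\log Q$;*
- *convex 1-Lipschitz functions $h^1,\dots,h^T$;*
- *a random $(\kappa,L)$-change of coordinates $q$, with $\kappa,L\le K^C$,*

*such that every $Q$-local algorithm has expected regret at least $T/5$ against the best point of $F$ on the costs $h^t\circ q$.*

So geometric parameters that are polylogarithmic in $T$ can force linear regret. This rules out every dimension-free bound of the form $\operatorname{poly}(\kappa,L,D)\,T^{1-\delta}$ with a fixed $\delta>0$. Appendices B and C contain the proofs.

## 4 Related Work

The closest work studies gradient descent itself on reparameterized costs. Amid and Warmuth [3] related it to mirror descent in continuous time. Ghai, Lu and Hazan [13] proved regret $O(T^{2/3})$ when the induced metric is a Hessian. Barakat et al. [6] improved this to $O(\sqrt T)$, and gave a smooth, well-conditioned example without that property where gradient descent has linear regret. Our rate is slower than theirs where their condition holds. To our knowledge, Corollary 1 is the first dimension-free sublinear bound that does without it. For independent, identically distributed costs, Fatkhullin, He and Hu [11] obtain convergence without such a condition.

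Arbitrary Lipschitz costs can be handled by exponential weights [17], or by perturbed leaders with a global optimization oracle [1, 21]. Those bounds depend on the dimension, and the methods must sample from or globally minimize nonconvex objectives. Hazan, Singh and Zhang [15] give efficient algorithms for a local notion of regret. Other work assumes that the useful paths are straight [12] or that the geometry is known [22]. Convexity along a family of paths is a classical idea [4, 14], and Definition 3 adds a Lipschitz bound to it.

Several ingredients of our proof have precedents. Running one online learner for each step of an offline method is the idea of online boosting [7]. Letting a learner compete with a transformation of the preceding learner appears in reductions for swap regret [9, 20]. Jacobsen and Orabona [16] study dynamic regret through norms on trajectories. Proximal analysis of weakly convex functions is standard [10], and [11] combines it with interpolation in hidden coordinates. The weights $w_j$ come from discrete fractional calculus [18]. Parts 2 and 4 of Lemma 2 are the contraction and sector properties of a nonsymmetric Dirichlet form [19]. Our lower bounds hide random directions behind flat regions, as in [23, 8].

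## 5 Conclusions and Future Work

A learner facing Lipschitz convex costs does not need to know the coordinates in which they are convex, provided that these coordinates are smooth and bi-Lipschitz. One gradient per round gives a polynomial, dimension-free rate against any fixed sequence. In the wider class of Assumptions 1–3, the bending of the paths determines the optimal exponent, up to a constant factor in its distance from one.

Several gaps remain. We have not optimized the constant 66, and Theorem 1 does not recover $\sqrt T$ at $\Lambda=1$. For true changes of coordinates on a bounded set, Theorem 3 leaves open a universal exponent with a coefficient exponential in the geometry. We also do not determine whether a deterministic algorithm can succeed with one gradient per round.

## A Proof That Coordinates Give a Guide

**Proof (of Lemma 1):** The cost $c^t$ is $\kappa H$-Lipschitz. Let $s$ be a subgradient of $h^t$ at $q(x)$ with $\|s\|\le H$, and take $g=J(x)^\top s$. Assumption 2 follows from
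$$\|q(y)-q(x)-J(x)(y-x)\|\le\tfrac L2\|y-x\|^2.$$

Define
$$\Phi_\sigma(x)=q^{-1}\big((1-\sigma)q(x)+\sigma q(x^*)\big).$$
This map is continuous, fixes $x^*$, and satisfies the cost inequality in Definition 3. It moves each point by at most $\sigma\kappa^2D$.

Let $x'=\Phi_\sigma(x)$ and $y'=\Phi_\sigma(y)$. Let $A$ and $A'$ be the averages of $J$ over the segments $[x,y]$ and $[x',y']$. Then $\|A-A'\|\le\sigma\kappa^2LD$ and $A'(x'-y')=(1-\sigma)A(x-y)$. Hence
$$A'\big(x'-y'-(1-\sigma)(x-y)\big)=(1-\sigma)(A-A')(x-y).$$
As $y\to x$, the matrix $A'$ tends to $J(x')$, whose singular values are at least $1/\kappa$. Therefore
$$\limsup_{y\to x}\frac{\|(x'-x)-(y'-y)\|}{\|x-y\|}\le\sigma(1+\kappa^3LD).$$
This holds at every point of the convex set $F$, so $\Phi_\sigma-\mathrm{id}$ is $\Lambda\sigma$-Lipschitz. ∎

## B Proof of the Lower Bound on the Exponent

Both lower bounds use the following estimate [5]. If $z$ is uniform on the unit sphere of $\mathbb R^M$, $\|v\|\le1$ and $s>0$, then
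$$\Pr[z\cdot v\ge s]\le e^{-Ms^2/2}.\tag7$$

**Proof (of Theorem 2):** Let $M=\lceil8\ln(10T(Q+1))\rceil$ and
$$F=\{(v,y):v\in\mathbb R^M,\ \|v\|\le1,\ y\in[-1,1]^T\},\qquad x_0=0.$$
Draw a uniform unit vector $z\in\mathbb R^M$ and independent uniform signs $s_1,\dots,s_T$. Put $r=1-3/\Lambda$ and define
$$\zeta(v)=\tfrac14-\big((z\cdot v-\tfrac12)_+\big)^2,\qquad f_a(v,y)=(\zeta(v)-s_ay_a)_+,$$
$$c^t=\max_{1\le a\le t}r^{\lfloor\log_2a\rfloor}f_a.$$
On the unit ball, $\zeta$ takes values in $[0,\frac14]$, is 1-Lipschitz, and has a 2-Lipschitz gradient. So $c^t$ is a maximum of $\sqrt2$-Lipschitz functions with 2-Lipschitz gradients, and Assumptions 1 and 2 hold. The point $x^*=(z,0)$ is at distance one from $x_0$ and has zero cost in every round.

*The guide.* Define $\tau(v,y)=(z,y')$, where
$$s_1y_1'=\zeta(v),\qquad s_ay_a'=s_{\lfloor a/2\rfloor}\,y_{\lfloor a/2\rfloor}\quad(a\ge2).$$
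This map sends $F$ into $F$, fixes $x^*$, and is $\sqrt2$-Lipschitz. Put $\alpha=\Lambda\sigma/3$ and $\Phi_\sigma=(1-\alpha)\,\mathrm{id}+\alpha\tau$. Then $\Phi_\sigma-\mathrm{id}$ is $\Lambda\sigma$-Lipschitz.

Applying $\Phi_\sigma$ does not increase $\zeta$. With $f_0=0$, it follows that
$$f_a\circ\Phi_\sigma\le(1-\alpha)f_a+\alpha f_{\lfloor a/2\rfloor}.$$
Hence $c^t\circ\Phi_\sigma\le(1-\alpha+\alpha r)c^t=(1-\sigma)c^t$, and Assumption 3 holds.

*The regret.* Run the algorithm on ideal costs in which $\zeta$ is replaced by $\frac14$. The points that it plays or queries in this run are independent of $z$. By (7), with probability at least $9/10$ they all satisfy $z\cdot v<\frac12$. On this event the real and ideal runs coincide.

Let $(v^t,y^t)$ be the point played in round $t$ of the ideal run, and let $Y_t=(\frac14-s_ty_t^t)_+$. This point is independent of $s_t$, so $\mathbf E Y_t\ge\frac14$. Also $0\le Y_t\le\frac54$. Since the costs are nonnegative, the real run satisfies
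$$\mathbf E\,c^t(x^t)\ge r^{\lfloor\log_2t\rfloor}\left(\tfrac14-\tfrac54\cdot\tfrac1{10}\right)\ge\tfrac18T^{-6/\Lambda}.$$
Here we used $r\ge2^{-6/\Lambda}$ for $\Lambda\ge6$. Summing over $t$ completes the proof. ∎

## C Proof of the Lower Bound on a Ball

The construction is a binary counter. Satisfying each new constraint in the hidden coordinates forces the learner to advance the counter, which causes the next constraint to be violated. All constants in $O(\cdot)$ below are absolute.

### C.1 The Counter

Number the nodes of a complete binary tree $1,\dots,T$ in symmetric order, so that each node comes after its left subtree and before its right subtree. Write $|p|\in\{0,\dots,K-1\}$ for the depth of $p$. Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$.

For $\xi\in\mathbb R^T$, define
$$E_p(\xi)=\sum_{a>p}\big(1-\chi(4\xi_a-1)\big)+\sum_{a<p}\chi(4\xi_a-2),$$
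where both sums run over the strict ancestors $a$ of $p$. Define
$$\gamma_p(\xi)=\chi\big(K(E_p(\xi)-1)+|p|+1\big).$$
If $E_p=0$, then $\gamma_p=1$. If $E_p\ge1$, then the argument of $\chi$ is at least 1.

Suppose that neither of two distinct nodes is an ancestor of the other. Their lowest common ancestor contributes 1 to at least one of their two sums. So the nodes whose argument is below 1 lie on a single path from the root. Along a path, the argument increases by at least 1 per level.

It follows that $\|\gamma(\xi)\|\le\sqrt K$, and that at each $\xi$ at most one $\gamma_p$ has any nonzero derivative. This $\gamma_p$ does not depend on $\xi_p$. Thus the derivatives of $\gamma$ satisfy
$$(\gamma')^2=0,\qquad\|\gamma'\|=O(K^{3/2}),\qquad\|\gamma''\|=O(K^3).$$

### C.2 The Change of Coordinates

Let $\theta=1/(4\sqrt T)$ and $\rho=C_0K^2$, where $C_0$ is a large constant. Define
$$\phi(\xi)=\chi\Big(\rho^{-2}\sum_{a=1}^T\big((|\xi_a|-\theta)_+\big)^2-1\Big),\qquad q_0(\xi)=\xi-\phi(\xi)\gamma(\xi).$$
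The gradient of $\phi$ has norm $O(1/\rho)$ and is $O(1/\rho^2)$-Lipschitz. We have
$$q_0'=(I-\phi\gamma')-\gamma\,\nabla\phi^\top.$$
The first term has inverse $I+\phi\gamma'$, of norm $O(K^{3/2})$. The second has norm $O(\sqrt K/\rho)$. For large $C_0$, it follows that $\|(q_0')^{-1}\|=O(K^{3/2})$ everywhere.

By Hadamard's theorem, a $C^1$ map of $\mathbb R^T$ with uniformly bounded inverse Jacobian is a diffeomorphism, so $q_0$ is one. It is the identity for $\|\xi\|\ge\sqrt2\rho+\frac14$. It therefore maps the ball of radius $2\rho$ onto itself.

Let $F$ be the ball of radius $4\rho$ about the origin of $\mathbb R^n$. Draw a uniform orthogonal matrix $U$ with rows $z_1,\dots,z_n$, and write $Ux=(\xi,v)$ with $\xi\in\mathbb R^T$. Define
$$q(x)=\big(q_0(\xi),\,\psi(\xi)v\big),\qquad\psi(\xi)=\sqrt{\frac{16\rho^2-\|q_0(\xi)\|^2}{16\rho^2-\|\xi\|^2}},$$
where $\psi=1$ for $\|\xi\|\ge2\rho$. Then $q$ maps $F$ bijectively onto $F$, one slice at a time.

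We have $\frac34\le\psi^2\le\frac43$, and the Jacobian of $q$ is block triangular in the coordinates $(\xi,v)$. On $F$, its norm, the norm of its inverse, and its Lipschitz constant are all $K^{O(1)}$. Since $q(F)$ is convex, $q^{-1}$ is $K^{O(1)}$-Lipschitz. Thus $q$ is a $(\kappa,L)$-change of coordinates with $\kappa,L,D\le K^C$.

### C.3 The Regret

**Proof (of Theorem 3):** Let $h^t(u)=\|(u_1,\dots,u_t)\|$ and $c^t=h^t\circ q$. The point $q^{-1}(0)$ has zero cost in every round.

We first show that
$$|\xi_a|<\theta\ \text{ for all }a\ge t\quad\Longrightarrow\quad c^t(x)>\tfrac14.\tag8$$
Suppose instead that $c^t(x)\le\frac14$. Then $\|(\xi_1,\dots,\xi_t)\|\le\sqrt K+\frac14\le\rho$, so $\phi(\xi)=1$. We check that $E_p=0$ at every node $p$ on the path from the root to $t$. This holds at the root. Suppose it holds at a strict ancestor $a$ of $t$.

- If $a>t$, then $\xi_a<\frac14$, and $a$ contributes zero to the next node on the path.
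- If $a<t$, then $\gamma_a=1$ gives $|\xi_a-1|\le c^t(x)\le\frac14$, and again $a$ contributes zero.

Thus $\gamma_t=1$ and $c^t(x)\ge|\xi_t-1|\ge\frac34$. This contradiction proves (8).

Define the ideal cost of round $t$ by replacing $\xi_a$ with zero for all $a>t$. It depends only on $z_1,\dots,z_t$. It agrees with $c^t$ on the open set where $|\xi_a|<\theta$ for all $a>t$.

Run the algorithm on the ideal costs, and fix its random choices. The point played in round $t$ depends only on $z_1,\dots,z_s$ with $s=t-1$. Each query in that round depends only on $z_1,\dots,z_s$ with $s=t$. Given these rows, each later row is uniform on the unit sphere of their orthogonal complement. By (7), the probability that any of these points has $|\xi_a|\ge\theta$ for some $a$ with $s<a\le T$ is at most
$$2T^2(Q+1)\exp\left(-\frac{(n-T)\theta^2}{32\rho^2}\right).$$
This is at most $\frac15$ for some $n=O(TK^4\log(TQ))$.

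Outside this event, the real and ideal runs coincide, and (8) shows that every round costs more than $\frac14$. The expected regret is at least $\frac45\cdot\frac T4=\frac T5$. ∎
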